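\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,array}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\alph*),itemsep=2pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cB}{\overline{\mathcal{B}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sf}{\mathfrak{S}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How fast may the covering radius shrink?\\
Sharp thresholds for local optimality in direct search}
\author{Claude}
\date{Autonomous unpublished manuscript}

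\begin{document}
\maketitle

\begin{abstract}
The covering step of Bouchet, Audet and Bourdin leads a direct search to local solutions by filling a ball of fixed radius with trial points. We determine when this radius may tend to zero, and how fast. We consider coercive functions of $n\ge2$ variables, and methods that make a bounded number of comparisons per trial point and sample within distance $r_\ell\searrow0$ of the incumbent after $\ell$ consecutive failures. All accumulation points are required to be local solutions, for every function in a given class.
For polynomials, analytic functions and all quasianalytic Denjoy--Carleman classes, this is achievable if and only if $(r_\ell)$ has no geometrically decaying bound.
For possibly discontinuous functions that are definable in an o-minimal structure and have ample strict sublevel sets, it is achievable if and only if $(r_\ell)$ has no definable bound tending to zero.
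For $C^\infty$ and all non-quasianalytic classes, it is never achievable. On such a class, a deterministic comparison method with this guarantee must fill a ball around every accumulation point of every run.
The quasianalytic case rests on a procedure that minimizes a nearly polynomial function over a ball with a number of comparisons logarithmic in the accuracy.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{P}\tag{$\mathbf P$}
\underset{x\in\R^n}{\mathrm{minimize}}\quad f(x),
\end{equation}
where $n\ge2$ and $f:\R^n\to\R\cup\{+\infty\}$ is a blackbox that is bounded below, has bounded sublevel sets and may be discontinuous.
A \emph{direct search method} (DSM) compares its incumbent with nearby trial points, and contracts its radius by a constant factor when none of them is better~\cite{DRRZ}.
Its classical guarantees are necessary conditions, of first order~\cite{AD,VC} or of second order~\cite{AA,GRV}.
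Bouchet, Audet and Bourdin~\cite{BAB}, building on~\cite{ABB}, obtain local optimality itself.
Their \emph{covering step} makes the trial points dense in a ball of fixed radius $r$ around each accumulation point.
The price is that the method keeps sampling at distance about $r$ forever.
Their analysis allows variable radii only when these are bounded away from zero.
Thus a wide gap separates the geometrically decaying radius of the usual DSM from the constant radius that is known to give local optimality.

Our first goal is to locate the threshold within this gap.
Suppose that a method samples within distance $r_\ell$ of its incumbent after $\ell$ consecutive failures, where $r_\ell\searrow0$, and that it makes a bounded number of comparisons per trial point.
Theorem~\ref{th:main} gives the exact condition on $(r_\ell)$ under which local optimality can be guaranteed, and finds three regimes.
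On analytic and quasianalytic functions, only geometrically bounded radii are excluded.
On semialgebraic functions, which may be discontinuous provided that their strict sublevel sets are ample, exactly the radii bounded by a negative power of $\ell$ are excluded, and a corresponding statement holds in each o-minimal structure.
On $C^\infty$ and on every non-quasianalytic Denjoy--Carleman class, all vanishing radii are excluded.
One deterministic scheme, the \emph{shrinking covering step}, gives all the positive results.
The negative results also apply to randomized methods.

Our second goal is to describe what the guarantee costs on each individual run.
Theorem~\ref{th:necessary} is a converse to~\cite{BAB}.
A deterministic comparison method that finds local solutions of all smooth problems must make its trial points dense in some ball around each accumulation point, even when it is run on a convex quadratic.
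Theorem~\ref{th:rates} shows how much is saved on the smaller classes.
For instance, a method that finds local solutions of all analytic problems can make \emph{all} its trial points converge at any prescribed subgeometric rate whenever it reaches a strict minimizer.
Finally, Theorem~\ref{th:values} shows that a method which reads function values can avoid dense sampling away from the local minimizers, under a H\"older-type form of ampleness.

The idea of hiding a well between trial points comes from global optimization, where it shows that dense sampling is needed~\cite{SB,TZ}.
Here the wells must accumulate at the limit point without destroying the regularity of $f$.
Our polynomial counterexample is a variant of Peano's surface.
On the positive side, Greenstein and Hallak~\cite{GH} obtain directional stationarity from a random exploration step, and Cartis, Gould and Toint~\cite{CGT} reach approximate optimality of any fixed order using derivatives of that order.
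Optimization with comparisons is studied in~\cite{JNR,SX}, and inference of a linear form from comparisons in~\cite{KLMZ}.
We borrow from multidimensional binary search~\cite{LPV} the idea of cutting a set of candidate coefficients near its centroid, and only along directions in which it is wide.
To our knowledge, the thresholds and the necessity of covering for local optimality are new.

Section~\ref{sec:main} presents the setting, the algorithm and Theorem~\ref{th:main}, whose proof occupies Section~\ref{sec:proof}.
Section~\ref{sec:runs} deals with individual runs, and Section~\ref{sec:values} with methods that read values.
Section~\ref{sec:comments} lists limitations and open questions.
Three auxiliary results are deferred to Appendix~\ref{app}.

\medskip\noindent\textbf{Notation:}
The open and closed Euclidean balls of center $x$ and radius $r$ are $\B_r(x)$ and $\cB_r(x)$.
Following~\cite{BAB}, a set is \emph{ample} if it is contained in the closure of its interior.
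An \emph{$h$-net} of a set is a subset that comes within distance $h$ of each of its points.
By the usual packing argument, a closed ball of radius $2t$ has an $h$-net of at most $(1+4t/h)^n$ points.

\section{Formal shrinking covering step and main result}\label{sec:main}

The next assumption is in force throughout, and every class of functions is implicitly restricted to the functions that satisfy it.

\begin{assumption}\label{as:basic}
The function $f$ is bounded below and its sublevel sets are bounded. Starting points $x^0$ are taken with $f(x^0)<+\infty$.
\end{assumption}

\begin{definition}[methods]
At iteration $k\in\N$, a \emph{method} selects one trial point $y^k$. It sets $x^{k+1}=y^k$ if $f(y^k)<f(x^k)$. Otherwise it sets $x^{k+1}=x^k$, and the iteration \emph{fails}.
A \emph{comparison method} learns only how $f(y^k)$ compares with $f(x^k)$ and with the value at one earlier trial point of its choice.
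A \emph{value method} learns $f(x^0)$ and each $f(y^k)$.
All choices depend on $x^0$ and on what has been learned. In a \emph{randomized} method they also depend measurably on a random seed.
\end{definition}

Trial points may be repeated, so any two points can be compared in two iterations.
We write $\Hc=\{x^0,y^0,y^1,\dots\}$ and $f^*=\lim_k f(x^k)=\inf f(\Hc)$.

\begin{definition}[soundness and radii]
A method is \emph{sound} on a class $\F$ if, for all $f\in\F$ and all $x^0$, almost surely every accumulation point $x^*$ of $(x^k)$ satisfies
\begin{equation}\label{eq:local}
f^*=\inf f(\B_\rho(x^*))\qquad\text{for some }\rho>0 .
\end{equation}
It \emph{obeys} $(r_\ell)_{\ell\in\N}$ on $\F$ if, in every run on a function of $\F$, we have $\norm{y^k-x^k}\le r_\ell$ whenever the $\ell$ iterations preceding iteration $k$ have failed.
\end{definition}

Condition~\eqref{eq:local} is the notion of local solution of~\cite{BAB}, with an unspecified radius.
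When $f$ is lower semicontinuous, it says that $x^*$ is a local minimizer and $f(x^k)\to f(x^*)$.
The inequality $\ge$ in~\eqref{eq:local} always holds. Hence~\eqref{eq:local} fails exactly when $x^*\in\cl(\{f<f^*\})$.

We use two families of classes.
Let $M=(M_k)$ be nondecreasing and log-convex with $M_0=1$.
The \emph{Denjoy--Carleman class} $C\{M\}$ consists of the smooth functions that satisfy, on each compact set, $|\partial^\alpha f|\le A^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ for some $A$ and all $\alpha$.
It contains the polynomials and is closed under sums and composition~\cite{BM}.
It is \emph{quasianalytic} when $\sum_k M_k/((k+1)M_{k+1})=+\infty$.
The analytic class ($M_k=1$) is quasianalytic, and the Gevrey classes ($M_k=k!^s$ with $s>0$) are not.

Let $\Sf$ be an o-minimal structure on the real field~\cite{DM96}.
We call $f$ \emph{$\Sf$-tame} if its restriction to each ball is definable in $\Sf$ and all sets $\{f<c\}$ are ample.
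This ampleness follows from the partition into ample continuity sets assumed in~\cite{BAB}, and it permits jumps, cusps and hidden constraints.
If $\Sf$ is \emph{polynomially bounded}, then every positive definable function of $t>0$ exceeds some power $t^p$ near $0$.
The semialgebraic and the globally subanalytic structures are polynomially bounded.
By the theorem of Rolin, Speissegger and Wilkie~\cite{RSW}, the functions of a quasianalytic class $C\{M\}$, restricted to balls, are definable in a polynomially bounded o-minimal structure.

Algorithm~\ref{algo} takes as input positive \emph{scales} $t_j\to0$ and one \emph{routine} for each \emph{level} $j\ge1$.
Given a center $z$, the routine of level $j$ requests between $1$ and $m_j$ trial points in $\cB_{2t_j}(z)$, possibly adapting to comparisons between them.
An execution of this routine is called the \emph{task} $(j,z)$. A task may be paused and resumed.
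We set $K_j=m_1+\dots+m_j$.

\begin{algorithm}[ht]
\caption{Direct search with a shrinking covering step for Problem~\eqref{P}.}\label{algo}
\textbf{Initialization}: choose $x^0$, the scales and the routines; no task is open.\\[3pt]
\textbf{For} $k\in\N$ \textbf{do}:
\begin{description}[leftmargin=3em,labelindent=1em,itemsep=2pt,topsep=2pt]
\item[level step:] let $j_k$ be the least level $j$ with no finished task $(j,z)$ such that $\norm{z-x^k}\le t_j$;
\item[covering step:] select the oldest unfinished task $(j_k,z)$ with $\norm{z-x^k}\le t_{j_k}$, or open the task $(j_k,x^k)$ if there is none; let $y^k$ be the next point requested by this task;
\item[update step:] set $x^{k+1}=y^k$ if $f(y^k)<f(x^k)$, and $x^{k+1}=x^k$ otherwise.
\end{description}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $n\ge2$, and let $(r_\ell)$ be positive, nonincreasing and convergent to $0$. Call $(r_\ell)$ \emph{admissible} for $\F$ if some comparison method is sound and obeys $(r_\ell)$ on $\F$.
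\begin{enumerate}
\item Suppose that $\F$ contains the polynomials and that each of its members lies in a quasianalytic class $C\{M\}$. Then $(r_\ell)$ is admissible if and only if there is no $\tau\in(0,1)$ with $r_\ell=O(\tau^\ell)$.
\item Suppose that $\F$ consists of $\Sf$-tame functions and contains the continuous ones. Then $(r_\ell)$ is admissible if and only if there is no function $g$, definable in $\Sf$ and tending to $0$ at $+\infty$, with $r_\ell\le g(\ell)$ for all large $\ell$.
\item Suppose that $\F$ contains a non-quasianalytic class $C\{M\}$. Then $(r_\ell)$ is not admissible.
\end{enumerate}
In the admissible cases, the method can be taken to be a deterministic instance of Algorithm~\ref{algo}, and it satisfies $\norm{y^k-x^k}\to0$ on every run.
All the negative statements hold for randomized methods, and those in b) and c) also hold for value methods.
\end{theorem}

\begin{remark}
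In a polynomially bounded structure, the condition in b) says that $r_\ell$ is not $O(\ell^{-\alpha})$ for any $\alpha>0$.
In $\R_{\mathrm{an},\exp}$, where each definable function is eventually bounded by an iterate of $\exp$~\cite{DM94}, it says that $r_\ell$ is not $O(1/\log\cdots\log\ell)$ for any number of logarithms.
The method built for b) depends on $(r_\ell)$ but not on $\Sf$.
\end{remark}

\begin{remark}
The negative statements use the bound $r_\ell$ only before the first success.
So a) applies to a DSM without a search step that polls a bounded number of points and chooses them from the rankings observed within past polls. However its directions are drawn, such a DSM is not sound on polynomials.
In the other direction, the soundness proofs are unchanged if arbitrary search and poll steps are inserted into Algorithm~\ref{algo}, as long as the incumbent remains the best point evaluated.
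\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{Preliminary result}

\begin{proposition}\label{pr:frame}
Every run of Algorithm~\ref{algo} has the following properties.
\begin{enumerate}
\item We have $j_k\to+\infty$ and $\norm{y^k-x^k}\le3t_{j_k}$.
\item For each accumulation point $x^*$ and each level $j$, some task $(j,z)$ with $\norm{z-x^*}\le t_j$ is eventually finished. Its ball $\cB_{2t_j}(z)$ contains $\cB_{t_j}(x^*)$.
\item If $3t_j\le r_{K_j}$ for all $j$, then the run obeys $(r_\ell)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The centers of the tasks of level $j$ lie in the bounded set $\{f\le f(x^0)\}$ and are more than $t_j$ apart.
So they are finitely many, and level $j$ is used finitely often. This gives a).
For large $k$ we have $j_k>j$, so $x^k$ is within $t_j$ of one of the finitely many centers of finished tasks of level $j$. Passing to the limit gives b).

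While the incumbent does not move, $j_k$ does not decrease and each level $i$ serves a single task, hence occupies at most $m_i$ iterations.
If $\ell$ failures precede iteration $k$ and $j_k=j$, it follows that $\ell<K_j$. Then $\norm{y^k-x^k}\le3t_j\le r_{K_j}\le r_\ell$.
\end{proof}

\subsection{Sufficiency for tame functions}

Set $t_j=r_{2^j}/3$ and $m_j=2^{j-1}$.
The routine of level $j$ evaluates an $h_j$-net of $\cB_{2t_j}(z)$, where $h_j=8t_jm_j^{-1/n}$.
Such a net needs at most $m_j$ points. Indeed, the packing bound gives this when $m_j\ge2^n$, and the center alone suffices otherwise.
Since $K_j<2^j$, the method obeys $(r_\ell)$.

Let $f$ be $\Sf$-tame, and suppose that~\eqref{eq:local} fails at an accumulation point $x^*$.
Then $x^*$ is in the closure of the ample set $S=\{f<f^*\}$, hence in the closure of its interior.
Let $\iota(t)$ be the supremum of the radii of the open balls contained in $S\cap\B_t(x^*)$.
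This function is definable and nondecreasing, and $0<\iota(t)\le t$. Therefore
\[
g(s)=\sup\{t\in(0,1]:\ \iota(t)\le s^{-1/n}\}
\]
is definable and tends to $0$ as $s\to+\infty$.
No trial point lies in $S$, so Proposition~\ref{pr:frame}.b) gives $\iota(t_j)\le h_j$ for all $j$.
For large $j$ and $2^j\le\ell<2^{j+1}$, we have $h_j\le2^{-(j+1)/n}\le\ell^{-1/n}$ because $t_j\to0$.
Hence $r_\ell\le3t_j\le3g(\ell)$, which the condition in Theorem~\ref{th:main}.b) forbids. \qed

\subsection{Sufficiency for quasianalytic functions}\label{sec:qa}

Nets are too expensive for Theorem~\ref{th:main}.a).
We replace them by a routine of logarithmic cost, which reduces the ball to one segment and then searches that segment. We treat the segment first.

\begin{proposition}\label{pr:segment}
Let $N\ge1$ and $\varepsilon\in(0,\frac12]$. There is a deterministic procedure that makes $O(N^3\log\frac1\varepsilon)$ comparisons on any function $\gamma$ on $[0,1]$ and has the following property.
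If $\gamma$ is $C^{N+1}$, satisfies $|\gamma'|\le1$ and $|\gamma^{(N+1)}|\le\varepsilon$, and is uniformly within $\varepsilon$ of a polynomial $P$ of degree at most $N$, then some evaluated point has value at most $\min\gamma+4\varepsilon$.
\end{proposition}

\begin{proof}
Let $W=8N^2$ and $G_i=2^{-i}\mathbb Z\cap[0,1]$.
A \emph{pit} of $G_i$ is a point whose value does not exceed those of its neighbors in $G_i$.
Start from $S_0=\{0\}$. For $i=1,\dots,\lceil\log_2\frac1\varepsilon\rceil$, compare each point of $G_i$ within distance $3W2^{-i}$ of $S_{i-1}$ with its neighbors, and let $S_i$ be the set of pits so found.
Stop early if $S_i$ has more than $2N+2$ elements. Each round makes $O(N^3)$ comparisons.

Suppose that the procedure stops early. Then $N$ interior pits $s$ have disjoint intervals $(s-2^{-i},s+2^{-i})$, and each of these intervals contains a zero of $\gamma'$.
The interpolation error formula gives $|\gamma'|\le\varepsilon/N!$ on $[0,1]$, so every point is within $\varepsilon$ of the minimum value.

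Suppose that it does not stop early, and let $s^*$ minimize $\gamma$.
We show by induction that after round $i$, either the conclusion already holds or $\dist(s^*,S_i)\le W2^{-i}$. This is clear for $i=0$.
Let $h=2^{-i}$, assume $\dist(s^*,S_{i-1})\le2Wh$, and take $s_0\in G_i$ within $h$ of $s^*$. This point is evaluated in round $i$.
From $s_0$, move to a strictly lower neighbor for as long as possible. The walk never turns back.
If it ends in fewer than $W$ moves, it ends at a pit within $Wh$ of $s^*$, and this pit belongs to $S_i$.

Otherwise, consecutive grid points $s_0,\dots,s_W$ have decreasing values.
Put $\Delta=\gamma(s_0)-\gamma(s^*)$, so that $0\le\gamma(s_l)-\gamma(s^*)\le\Delta$ for all $l$.
Let $J$ be the convex hull of $s^*,s_0,\dots,s_W$, and let $\mu=\max_J|P-\gamma(s^*)|$.
Markov's polynomial inequality gives $|P'|\le2N^2\mu/(Wh)=\mu/(4h)$ on $J$.
Every point of $J$ is within $h$ of some $s_l$, and $|s_0-s^*|\le h$. Thus
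\[
\mu\le\Delta+\varepsilon+\mu/4\qquad\text{and}\qquad\Delta\le2\varepsilon+\mu/4 .
\]
These inequalities give $\Delta\le\frac72\varepsilon$, so the conclusion holds. This completes the induction.
If the conclusion does not hold before the last round, then that round evaluates a point $s_0$ within $\varepsilon$ of $s^*$, and $|\gamma'|\le1$ finishes the proof.
\end{proof}

Now let $U=\cB_1(0)$ and $d=\binom{n+N}{N}-1\ge2$. Define $\nu(u)=N^{-1/2}(u^\alpha)_{1\le|\alpha|\le N}\in\R^d$, so that $\norm{\nu(u)}\le1$ on $U$, and write $P_a(u)=\ip{a}{\nu(u)}$ for $a\in\R^d$.
We call a $C^{N+1}$ function $F$ on $U$ \emph{$(N,\varepsilon)$-regular} if two conditions hold.
First, $|F-F(0)-P_a|\le\varepsilon$ on $U$ for some $a$ with $\norm a\le\frac12$.
Second, for all $u,v\in U$, the function $\gamma(s)=F(u+s(v-u))$ satisfies $|\gamma'|\le1$ and $|\gamma^{(N+1)}|\le\varepsilon$ on $[0,1]$.

\begin{proposition}\label{pr:ball}
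Let $N\ge1$ and $\varepsilon\in(0,\frac12]$. There is a deterministic procedure that makes $O((d+N^3)\log\frac1\varepsilon)$ comparisons on any function $F$ on $U$ and, when $F$ is $(N,\varepsilon)$-regular, evaluates a point of value at most $\min F+10d^2\varepsilon$.
\end{proposition}

\begin{proof}
We use two classical facts about a convex body $\K\subset\R^d$ with centroid $c$.
Each closed half-space whose boundary contains $c$ holds at least a fraction $1/e$ of the volume~\cite{Gr}, and $-(\K-c)\subseteq d(\K-c)$~\cite{BF}.

The procedure maintains a convex body $\K$ of candidate coefficients, initially the unit ball of $\R^d$. Let $c$ be its current centroid.
A pair $(u,v)\in U^2$, with $\xi=\nu(u)-\nu(v)$, is \emph{informative} if
\[
\ip c\xi=0\qquad\text{and}\qquad\max_{b\in\K}|\ip b\xi|\ge8d^2\varepsilon .
\]
While an informative pair exists, compare its two points, label them so that $F(u)\le F(v)$, and replace $\K$ by $\{b\in\K:\ip b\xi\le4\varepsilon\}$.
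Leave this loop in any case once the number of cuts exceeds $5d\log\frac1\varepsilon$.
Then apply Proposition~\ref{pr:segment} to the segment joining a minimizer of $P_c$ on $U$ to a maximizer. The bound on the number of comparisons is immediate.

Each cut removes a fixed fraction of the volume.
Indeed, by the second fact, some $b^+\in\K$ satisfies $\ip{b^+}\xi\ge8d\varepsilon$.
The homothety of center $b^+$ and ratio $1-\frac1{2d}$ maps $\K\cap\{\ip\cdot\xi\ge0\}$ into $\K\cap\{\ip\cdot\xi\ge4\varepsilon\}$.
By the first fact, the latter set holds at least a fraction $(1-\frac1{2d})^d/e\ge\frac1{2e}$ of the volume.
So a cut multiplies the volume by at most $1-\frac1{2e}\le e^{-1/5}$.

Let $F$ be regular, with coefficient vector $a$.
At each cut we have $\ip a\xi\le2\varepsilon$ and $\norm\xi\le2$, so the ball of center $a$ and radius $\varepsilon$ stays in $\K$.
Hence there are at most $5d\log\frac1\varepsilon$ cuts, and the loop ends because no pair is informative. At that time,
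\[
P_c(u)=P_c(v)\quad\Longrightarrow\quad|F(u)-F(v)|\le(8d^2+2)\varepsilon\qquad\text{for all }u,v\in U .
\]
The selected segment meets every level set of $P_c$ in $U$, and in particular the one through a minimizer of $F$.
So the minimum of $F$ on the segment is at most $\min F+(8d^2+2)\varepsilon$.
Proposition~\ref{pr:segment} loses a further $4\varepsilon$, and $8d^2+6\le10d^2$.
\end{proof}

For $t\le\frac12$, the \emph{polynomial routine of order $N$ at scale $t$} applies Proposition~\ref{pr:ball} to $F(u)=f(z+2tu)$ once for each degree $i=1,\dots,N$, with $\varepsilon=t^i$.
It requests at most $C_N\log\frac1t$ points, where $C_N\ge1$ depends only on $n$ and $N$ and is nondecreasing in $N$.

Let $f$ be smooth and fix $i$. By Taylor's formula, uniformly for $z$ in a bounded set, the derivatives of $F$ of orders $1$ to $i$ are $O(t)$ and those of order $i+1$ are $O(t^{i+1})$.
So $F$ is $(i,t^i)$-regular for small $t$.
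Consequently, if level $j$ uses the polynomial routine of an order $N_j\to+\infty$, then for each $p$ and all large $j$,
\begin{equation}\label{eq:accuracy}
\text{every finished task $(j,z)$ has found a value below }\min f(\cB_{2t_j}(z))+t_j^{\,p}.
\end{equation}

Such an instance is sound on every quasianalytic class.
Indeed, if~\eqref{eq:local} failed at an accumulation point $x^*$, then $t\mapsto f^*-\inf f(\B_t(x^*))$ would be positive and definable in a polynomially bounded structure. It would exceed some $t^p$ near $0$, against~\eqref{eq:accuracy} and Proposition~\ref{pr:frame}.b).

It remains to choose the scales when $(r_\ell)$ has no geometric bound. Take $N_j=j$.
Given $K_{j-1}$ (with $K_0=0$), there are arbitrarily large $\ell$ with $r_\ell\ge e^{-\ell/(2C_j)}$.
Pick one such that $\ell\ge2K_{j-1}+4C_j$ and $t_j:=\frac13e^{-\ell/(2C_j)}\le2^{-j}$.
Then $m_j\le\ell/2+2C_j$, so $K_j\le\ell$ and $3t_j\le r_\ell\le r_{K_j}$.
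By Proposition~\ref{pr:frame}.c), the method obeys $(r_\ell)$. \qed

\subsection{Necessity}\label{sec:necessity}

We start a possibly randomized method that obeys $(r_\ell)$ from $x^0=0$.
In each case we find a continuous function of $\F$ for which $0$ is not a local minimizer, yet all iterations fail with positive probability.
Given a unit vector $u$, write $x=su+w$ with $w\perp u$.
Proposition~\ref{pr:horn} provides a \emph{horn} $\{0<s<\sigma,\ \norm w<s\,\omega(s)\}$ that a sparse random family of points misses with positive probability.
For $\omega(s)=s^p$ and $\sigma\le1$, this horn contains all points at which the polynomial
\begin{equation}\label{eq:beta}
\beta(x)=s^{2p+3}(\sigma-s)-\norm w^2
\end{equation}
is positive.

\medskip\noindent\emph{Case a).} Let $r_\ell=O(\tau^\ell)$.
For a fixed seed, at most $9^k$ sequences of answers can precede iteration $k$, so there are at most $9^k$ candidates for $y^k$.
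Retain those of norm at most $r_k$.
For a large integer $p$, the sum of $\norm y^p$ over all retained candidates is at most $\sum_k9^kr_k^p<+\infty$.
By Proposition~\ref{pr:horn}, there is a fixed $\beta$ which, with positive probability, is nonpositive at all of them.
The polynomial $-\beta$ is coercive, vanishes at $0$ and is negative at $su$ for $0<s<\sigma$.
Run the method on $-\beta$. On the above event, induction shows that each $y^k$ is a retained candidate and that each iteration fails.

\medskip\noindent\emph{Case b).} Let $r_\ell\le g(\ell)$ for large $\ell$, with $g$ definable and tending to $0$.
On $f_0(x)=\max\{0,\norm x-2\}$ all iterations fail, so $\norm{y^k}\le g(k)$ for large $k$.
For $t>0$, put $G(t)=\sup(\{1\}\cup\{s\ge1:g(s)\ge t\})$ and $\omega(t)=G(t)^{-2}$, and put $\omega(0)=0$.
Then $\omega$ is definable, nondecreasing, at most $1$ and positive for $t>0$. Moreover $\omega(\norm{y^k})\le k^{-2}$ for large $k$.
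Take a horn from Proposition~\ref{pr:horn}, with $\sigma\le1$ so small that $\omega$ is continuous on $(0,\sigma]$. Define
\[
b(x)=\max\{0,\ s\,\omega(s)(\sigma-s)-\norm w\}\quad\text{if }0<s<\sigma,\qquad b(x)=0\quad\text{otherwise}.
\]
The function $f_0-b$ is continuous, definable and negative at $su$ for $0<s<\sigma$.
With positive probability it equals $f_0$ on $\Hc$, and then even a value method runs on it exactly as on $f_0$.

\medskip\noindent\emph{Case c).}
Let $\psi$ be the sum of the translates by $4,5,6,\dots$ of a bump supported in $(0,1)$, taken from Proposition~\ref{pr:bump}. Let $f_0(x)=\int_0^{\norm x^2}\psi$.
This function lies in $C\{M\}$, is coercive and nonnegative, and vanishes on $\B_2(0)$.
All iterations fail on $f_0$, so $y^k\to0$ and $\cl(\Hc)$ is countable.
Proposition~\ref{pr:wells} gives balls $B_i$, with centers $z_i\to0$, that $\Hc$ misses with positive probability.
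With the bumps $\chi_{B_i}$ of Proposition~\ref{pr:bump}, the function $f_0-\sum_i2^{-i}\chi_{B_i}$ lies in $C\{M\}$ and is negative at $z_i$ for large $i$.
On the above event it equals $f_0$ on $\Hc$, so the two runs coincide. \qed

\section{Discussion on the trial points of an individual run}\label{sec:runs}

Theorem~\ref{th:main} concerns a bound on the radius that holds uniformly over a class.
One might hope that an adaptive comparison method could recognize the easy functions and sample less on them.
Section~\ref{sec:every} shows that it cannot escape the corresponding limits on smooth or on semialgebraic functions.
Section~\ref{sec:rates} gives rates that are attained.

\subsection{Covering is necessary on every run}\label{sec:every}

\begin{theorem}\label{th:necessary}
Consider a method that is sound on $\F$. Fix $f\in\F$, a starting point and $x^*\in\R^n$, and let $\mathcal A$ be the event that $x^*$ is an accumulation point of $(x^k)$.
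\begin{enumerate}
\item Suppose either that it is a comparison method and $\F$ is $C^\infty$ or a non-quasianalytic class $C\{M\}$, or that it is a value method and $\F$ is the class of continuous functions.
If the method is deterministic and $\mathcal A$ holds, then $\B_\rho(x^*)\subseteq\cl(\Hc)$ for some $\rho>0$.
If it is randomized, then almost surely on $\mathcal A$ the set $\cl(\Hc)\cap\B_\rho(x^*)$ has positive Lebesgue measure for all $\rho>0$.
\item Suppose that it is a comparison method and that $\F$ is the class of semialgebraic $C^m$ functions, where $1\le m<+\infty$.
Then, almost surely on $\mathcal A$, there is no $\alpha>0$ with $\norm{y^k-x^*}=O(k^{-\alpha})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c=f(x^*)$, and suppose that the conclusion is false.
It suffices to build $\tilde f\in\F$ such that $x^*$ is not a local minimizer of $\tilde f$, while the runs on $f$ and $\tilde f$ coincide on a subset of $\mathcal A$ of positive probability.

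a) There are open balls $B_i$, with centers $z_i\to x^*$, that $\Hc$ misses on such a subset.
This is immediate in the deterministic case, and it follows from Proposition~\ref{pr:wells} in the randomized case.
Since $x^*\in\cl(\Hc)$ on $\mathcal A$, no $B_i$ contains $x^*$. We may assume that $f(z_i)<c+1$ for all $i$.

For a value method, take continuous functions $b_i\ge0$ supported in $B_i$, with maximum $b_i(z_i)=|f(z_i)-c|+1/i$.
These maxima tend to $0$, so $\tilde f=f-\sup_ib_i$ is continuous. It equals $f$ outside the balls, and $\tilde f(z_i)<c=\tilde f(x^*)$.

For a comparison method, smooth bumps may be too shallow to reach below $c$, so we first flatten $f$ at the level $c$.
When $\F=C^\infty$, fix any non-quasianalytic $M$. Let $b_i=2^{-i}\chi_{B_i}$, with the bumps of Proposition~\ref{pr:bump}.
Enumerate as $(I_l)_{l\ge1}$ the open intervals with rational endpoints whose closures omit $c$.
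Since $f(z_i)\to c$, there are for each $l$ only finitely many $i$ such that $f(z_i)>c$ and $I_l$ meets $(c,f(z_i))$.
Choose $\lambda_l\in(0,2^{-l}]$ with $\lambda_l\int\chi_{I_l}\le2^{-l-1}b_i(z_i)$ for these $i$. Define
\[
\varphi(s)=\int_c^s\Big(\sum_{l\ge1}\lambda_l\chi_{I_l}(v)+\sum_{l\ge1}\chi_{(0,1)}(v-c-l)\Big)\,dv
\qquad\text{and}\qquad
\tilde f=\varphi\circ f-\sum_ib_i .
\]
The integrand is nonnegative, is positive on a dense set, and has its $k$th derivative bounded by $2\,k!M_k$.
So $\varphi$ is strictly increasing and lies in $C\{M\}$. It also tends to $+\infty$ at $+\infty$. Hence $\tilde f\in\F$.
By construction $\varphi(f(z_i))\le b_i(z_i)/2$, so $\tilde f(z_i)<0=\tilde f(x^*)$.
Outside the balls, $\tilde f$ and $f$ rank points in the same way. So the runs coincide when $\Hc$ misses the balls.

b) Translate so that $x^*=0$.
For some integer $p$, the sum $\sum_{y\in\Hc}\norm y^p$ is finite on a subset of $\mathcal A$ of positive probability.
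By Proposition~\ref{pr:horn}, some polynomial $\beta$ as in~\eqref{eq:beta} is nonpositive on $\Hc$ on a smaller subset of positive probability.
Take an odd integer $L>(2p+3)(m+1)$ and let $\tilde f=(f-c)^L-\max\{0,\beta\}^{m+1}\in\F$.
On that subset, $\tilde f$ ranks $\Hc$ as $f$ does.
Since $f(su)-c=O(s)$, we have $\tilde f(su)<0=\tilde f(0)$ for small $s>0$.
\end{proof}

\subsection{Rates attained by all the trial points}\label{sec:rates}

\begin{theorem}\label{th:rates}
Let $(\eta_k)$ be any positive sequence tending to $0$.
\begin{enumerate}
\item Some deterministic comparison method is sound on all quasianalytic classes $C\{M\}$ and has the following property. If $f$ lies in such a class and an accumulation point $x^*$ is a strict local minimizer, then $\norm{y^k-x^*}\le e^{-\eta_kk}$ for all large $k$.
Moreover, for every $f\in C^\infty$, every accumulation point $x^*$ and every $p$, we have $f(x)\ge f(x^*)-\norm{x-x^*}^p$ near $x^*$.
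\item Some deterministic comparison method is sound on the tame functions of all polynomially bounded structures and has the following property. If such an $f$ is lower semicontinuous and an accumulation point $x^*$ is a strict local minimizer, then $\norm{y^k-x^*}\le k^{-\eta_k}$ for all large $k$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:necessary}.b), no positive constant can replace $\eta_k$ in b), even on a single convex quadratic.

\begin{proof}
Run Algorithm~\ref{algo} with $t_1=\frac1{16}$ and $t_{j+1}=t_j^2$, and put $L_j=\log(1/t_j)$.
Let $N_j\to+\infty$ be nondecreasing positive integers, to be chosen below.
In a), level $j$ uses the polynomial routine of order $N_j$, so that $K_j\le2C_{N_j}L_j$.
In b), it evaluates a $t_j^{N_j}$-net, so that $K_j\le j\,t_j^{-nN_j}$.

Soundness in a) was shown in Section~\ref{sec:qa}.
For the last claim of a), choose $j$ with $t_j^2<\norm{x-x^*}\le t_j$, and apply Proposition~\ref{pr:frame}.b) and~\eqref{eq:accuracy} with exponent $2p$.
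In b), if~\eqref{eq:local} failed, then $\{f<f^*\}\cap\B_t(x^*)$ would contain a ball of radius $t^p$ for some $p$ and all small $t$. A net of high level would hit that ball, which is impossible.

Let now the accumulation point $x^*$ be a strict local minimizer. Then $f^*=f(x^*)$, and $f>f^*$ on $\cB_\rho(x^*)\setminus\{x^*\}$ for some $\rho$.
By lower semicontinuity and polynomial boundedness, there is $p$ such that, for small $s>0$,
\begin{equation}\label{eq:growth}
s\le\norm{x-x^*}\le\rho\quad\Longrightarrow\quad f(x)\ge f^*+s^p .
\end{equation}
So the incumbents eventually avoid each of these annuli. Since $\norm{x^{k+1}-x^k}\to0$, it follows that $x^k\to x^*$.

For $j$ at least some $j_0$, each finished task $(j,z)$ with $\norm{z-x^*}\le\frac32t_j$ has found a value below $f^*+t_j^{3p}\le f^*+(t_{j+1}/2)^p$.
In a), this follows from~\eqref{eq:accuracy}.
In b), it holds because $\{f<f^*+t^{3p}\}\cap\B_{t/2}(x^*)$ contains a ball whose radius is a fixed power of $t$, by ampleness and polynomial boundedness.
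Enlarge $j_0$ so that $t_{j_0}\le\rho$ and~\eqref{eq:growth} holds for $s\le t_{j_0}$.
Take $k_0$ such that $\norm{x^k-x^*}\le t_{j_0}/2$ and $j_k>j_0$ for all $k\ge k_0$.
At iteration $k$, every level $j<j_k$ has a finished task centered within $t_j$ of $x^k$.
Induction on $j$, using~\eqref{eq:growth}, therefore gives
\begin{equation}\label{eq:trap}
f(x^k)<f^*+(t_j/2)^p\quad\text{and}\quad\norm{x^k-x^*}<t_j/2\qquad\text{for }k\ge k_0\text{ and }j_0<j\le j_k .
\end{equation}
For a given $j$, the first inequality persists at all later iterations, and hence so does the second.

Let $j_1$ be the highest level used up to iteration $k_0$, and let $j>j_1$.
By~\eqref{eq:trap}, the center of the first task of level $j$ and all later incumbents are within $t_j/2$ of $x^*$.
So level $j$ has a single task, and it is never used again once a higher level has been used.
The levels up to $j_1$ occupy finitely many iterations in total. Thus, for large $k$ and $j=j_k$,
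\[
k\le2K_j\qquad\text{and}\qquad\norm{y^k-x^*}\le4t_j\le e^{-L_j/2}.
\]
It is now enough that, for large $j$, we have $\max_{1\le k\le2K_j}\eta_kk\le L_j/2$ in a) and $\max_{1\le k\le2K_j}\eta_k\log k\le L_j/2$ in b).
If $K_j$ is replaced by its upper bound above with a constant $N$ in place of $N_j$, these maxima are $o(L_j)$ because $\eta_k\to0$.
So the required inequalities hold when $N_j$ tends to infinity slowly enough. This choice depends only on $n$ and $(\eta_k)$.
\end{proof}

\section{Shrinking covering step for methods that read values}\label{sec:values}

Theorem~\ref{th:necessary}.a) treats value methods only on the class of all continuous functions.
This section shows that the restriction is needed: a weak quantitative form of ampleness lets a value method avoid dense sampling, with no definability assumption.

\begin{assumption}\label{as:holder}
Each $x^*\in\R^n$ admits $\rho>0$ and $p\ge1$ such that, for all $y\in\B_\rho(x^*)$ with $f(y)<+\infty$ and all $s\in(0,\rho)$, the set $\{f<f(y)+s\}\cap\B_s(y)$ contains an open ball of radius $s^p$.
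\end{assumption}

This holds for locally H\"older functions. It also holds for functions that are H\"older on each of finitely many pieces satisfying a uniform interior cone condition.

We run Algorithm~\ref{algo} with $t_1=\frac1{16}$, $t_{j+1}=t_j^2$ and $t_j^{\,j}$-nets, and make one change.
An evaluated point $w$ is \emph{$j$-active} at iteration $k$ if $f(w)\le f(x^k)+t_j$.
Now $j_k$ is the least level $j$ for which some $j$-active point has no finished task of level $j$ centered within distance $t_j$.
The oldest such point $w^k$ replaces $x^k$ in the covering step.
Refining around all nearly optimal points is the principle of Lipschitz branch-and-bound and of optimistic optimization~\cite{Mu,Pi}. Here the method knows neither $\rho$ nor $p$.

\begin{theorem}\label{th:values}
Under Assumptions~\ref{as:basic} and~\ref{as:holder}, every accumulation point of $(x^k)$ or of $(y^k)$ produced by this method satisfies~\eqref{eq:local}.
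If moreover $f$ is lower semicontinuous, then the trial points accumulate only at local minimizers of value $f^*$, and $\cl(\Hc)$ contains an open ball only if $f$ is constant on that ball.
\end{theorem}

\begin{proof}
Active points lie in the bounded set $\{f\le f(x^0)+1\}$, so $j_k\to+\infty$ as in Proposition~\ref{pr:frame}.
Hence $\norm{y^k-w^k}\to0$ and $f(w^k)\to f^*$.
Each accumulation point $x^*$ in the statement is thus a limit of evaluated points whose values tend to $f^*$. This gives the inequality $\ge$ in~\eqref{eq:local} for every radius.

Take $\rho$ and $p$ from Assumption~\ref{as:holder}, and $j_0$ such that $t_{j_0}<\rho$ and $t_j^{\,j}<(t_{j+1}/2)^p$ for $j\ge j_0$.
Suppose that $\norm{y-x^*}<t_{j_0}/4$ and $f(y)<f^*$.
We build, for each $j\ge j_0$, an evaluated point $v_j$ with $\norm{v_j-y}\le t_j/2$ and $f(v_j)\le f^*+t_j$.
The previous paragraph provides $v_{j_0}$.
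Once evaluated, $v_j$ stays $j$-active, so some task $(j,z)$ with $\norm{z-v_j}\le t_j$ is eventually finished.
Its ball contains $\B_{t_{j+1}/2}(y)$. By Assumption~\ref{as:holder}, its net contains a point $v_{j+1}\in\B_{t_{j+1}/2}(y)$ with $f(v_{j+1})<f(y)+t_{j+1}/2$.
This continues the induction, and gives $f(v_{j+1})<f^*$ for large $j$, which is impossible. So~\eqref{eq:local} holds.

The last claim follows because every point of an open ball contained in $\cl(\Hc)$ is an accumulation point of $(y^k)$.
\end{proof}

\section{General comments and open questions}\label{sec:comments}

Table~\ref{table} collects the thresholds.
The geometric contraction of the usual DSM falls just short of local optimality on analytic functions.
The nonvanishing radius of~\cite{BAB} cannot be avoided on smooth functions, and so it cannot be avoided on the larger class treated there.
Discontinuity is not what forces it, since continuous and discontinuous tame functions have the same threshold.

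\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|>{\raggedright\arraybackslash}p{0.46\linewidth}|>{\raggedright\arraybackslash}p{0.44\linewidth}|}
\hline
class of objective functions & vanishing radii that are not admissible\\ \hline
polynomial, analytic, quasianalytic & those that are $O(\tau^\ell)$ for some $\tau<1$\\ \hline
semialgebraic or globally subanalytic, with ample strict sublevel sets & those that are $O(\ell^{-\alpha})$ for some $\alpha>0$\\ \hline
$\Sf$-tame & those with a definable bound tending to $0$\\ \hline
non-quasianalytic, $C^\infty$, or the class of~\cite{BAB} & all of them\\ \hline
\end{tabular}
\caption{Thresholds for comparison methods on coercive functions of $n\ge2$ variables.}\label{table}
\end{table}

Our results have several limitations.
They are asymptotic, and the radius $\rho$ in~\eqref{eq:local} depends on the run, whereas~\cite{BAB} obtains optimality over a prescribed ball.
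We count evaluations and comparisons only. For a fixed degree, Proposition~\ref{pr:ball} needs a number of comparisons polynomial in $n$, but it computes centroids and optimizes polynomials globally, and we do not bound that arithmetic cost.
Algorithm~\ref{algo} also returns to a coarse scale when the incumbent has moved far enough, so its radius is not a prescribed function of the iteration counter.

Two questions remain open.
Theorem~\ref{th:rates} gives rates only at strict minimizers, and we do not know what happens at the others.
Also, Theorem~\ref{th:main}.a) excludes a geometric bound shared by all analytic functions. It leaves open whether a sound comparison method can make its trial points converge geometrically with a ratio that depends on $f$.

\appendix
\section{Proofs of auxiliary results}\label{app}

\begin{proposition}\label{pr:horn}
Let $n\ge2$, let $\omega:[0,+\infty)\to[0,+\infty)$ be nondecreasing, and let $(v_i)$ be a countable family of random points of $\R^n$.
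Suppose that $\sum_i\omega(\norm{v_i})<+\infty$ on an event $E$ of positive probability.
Then there is a unit vector $u$ such that, for all small $\sigma>0$, with positive probability $E$ holds and no $v_i$ lies in
\[
\{su+w:\ w\perp u,\ 0<s<\sigma,\ \norm w<s\,\omega(s)\}.
\]
\end{proposition}

\begin{proof}
If $v$ lies in this horn, then $0<\norm v\le\sigma(1+\omega(\sigma))$ and the angle between $v$ and $u$ is at most $\omega(s)\le\omega(\norm v)$.
For $u$ uniform on the unit sphere, the angle condition has probability at most $C\omega(\norm v)$, where $C$ depends only on $n\ge2$.
Given $(v_i)$, the probability that the horn is hit is therefore at most $C$ times the sum of $\omega(\norm{v_i})$ over the indices with $0<\norm{v_i}\le\sigma(1+\omega(\sigma))$.
On $E$, this bound tends to $0$ with $\sigma$. So for some $\sigma$ it is at most $\frac12$ on a subset of $E$ of positive probability.
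Fubini's theorem gives a suitable fixed $u$, and decreasing $\sigma$ only shrinks the horn.
\end{proof}

\begin{proposition}\label{pr:wells}
Let $x^*\in\R^n$. Suppose that, on an event $E$ of positive probability, $\cl(\Hc)\cap\B_\rho(x^*)$ has measure zero for some $\rho>0$.
Then there are fixed open balls $(B_i)_{i\ge1}$, with centers $z_i\to x^*$, such that with positive probability $E$ holds and $\Hc$ misses all of them.
\end{proposition}

\begin{proof}
After shrinking $E$, we may take $\rho$ nonrandom.
By Fubini's theorem, almost every $z\in\B_\rho(x^*)$ satisfies $\mathbb P(E\cap\{\dist(z,\Hc)=0\})=0$.
Choose such points $z_i\to x^*$, and then radii $s_i>0$ with $\mathbb P(E\cap\{\dist(z_i,\Hc)<s_i\})\le2^{-i-1}\mathbb P(E)$.
A union bound concludes.
\end{proof}

\begin{proposition}\label{pr:bump}
Let $C\{M\}$ be non-quasianalytic. For each open ball $B$, in any dimension, there is a smooth function $\chi_B\ge0$ that is supported in $B$, is positive at the center of $B$, and satisfies $|\partial^\alpha\chi_B|\le|\alpha|!\,M_{|\alpha|}$ for all $\alpha$.
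\end{proposition}

\begin{proof}
By~\cite[Theorem~1.3.5]{Ho}, for each positive, nonincreasing and summable sequence $(a_k)_{k\ge0}$ there is a smooth $\chi\ge0$ of integral $1$, supported in $[0,\sum_ka_k]$, with $|\chi^{(k)}|\le2^k/(a_0\cdots a_k)$.
Put $Q_k=k!M_k$. The ratios $Q_{k-1}/Q_k$ are nonincreasing and summable.
Take $a_0=\sigma$ and $a_k=\min\{\sigma,2Q_{k-1}/Q_k\}$.
Then $|\chi^{(k)}|\le C_\sigma Q_k$ for all $k$, and the length of the support tends to $0$ with $\sigma$.
Log-convexity gives $Q_{\alpha_1}\cdots Q_{\alpha_n}\le Q_{|\alpha|}$.
So a tensor product of translates of $\chi$, multiplied by a small constant, has the required properties.
\end{proof}

\end{document}
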